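# Distributed Linear Bandits under Every Uplink and Downlink Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ agents that play a common $d$-dimensional linear bandit on the unit ball for $T$ steps and exchange bits through a server. We determine the minimax regret for every pair of uplink and downlink budgets. The bounds match up to a universal constant when $M\le e^d$, and up to a further factor $\sqrt{1+(\ln M)/d}$ in general. In particular, the centralized regret $O(d\sqrt{MT}+M)$ is attainable without logarithmic factors when each agent receives $B=(1+o(1))\frac{d-1}{2}\log_2M$ bits and sends $\lceil B/M\rceil$ bits over the whole horizon. The latter is a single bit once $M$ exceeds a constant multiple of $d\log d$. For $T\ge d^2M$, the coefficient $\frac{d-1}{2}$ is optimal.

## 1 Introduction

A group of $M$ agents facing the same linear bandit incurs regret of order $dM\sqrt T$ if its members learn separately, and of order $d\sqrt{MT}$ if they pool all their observations. The gain has to be paid for with communication.

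How much regret does each additional bit remove? Must an agent send as much as it receives? Salgia and Zhao (2022) formulated the problem at the level of bits and gave one achievable operating point. We characterize the whole trade-off.

### 1.1 Main Results

Suppose that each agent may send $b$ bits and receive $B$ bits in total. Put
$$
\ell=\frac{\min\{B,Mb\}}{d-1},\qquad \kappa=1+\frac{\ln M}{d}.
$$
We prove that the minimax regret at confidence $2/3$ is of order
$$
M\min\Big\{T,\ 1+d\sqrt{T/M}+\min\big(d\sqrt T\,2^{-\ell},\ T4^{-\ell}\big)\Big\}.
$$
The upper and lower bounds differ by a factor $O(\sqrt\kappa)$, which is a universal constant for $M\le e^d$ (Theorem 6.1).

The upper bound comes from an algorithm that we call *Local Learning and Hashing* (LLH). The table compares it with the Progressive Learning and Sharing (PLS) algorithm of Salgia and Zhao, at confidence $2/3$ and for $M\le d^2T$.

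| | Regret | Bits sent per agent | Bits received per agent |
|---|---|---|---|
| PLS | $O(d\sqrt{MT}\log(MT)\log(M\log T))$, leading term | $O(d\log T)$ | $O(d\log(MT))$ |
| LLH | $O(d\sqrt{MT})$ | $\lceil B/M\rceil$ | $B=\lceil\frac{d-1}{2}\log_2(\kappa M)\rceil$ |

At confidence $1-\delta$, LLH attains regret $O(\sqrt{d(d+\ln(1/\delta))MT}+M)$, again with a communication bound independent of $T$.

These results are information-theoretic. LLH uses a shared random seed and the value of $T$, and its decoder is an exhaustive search that takes time exponential in $d$. PLS needs no shared seed and is computationally efficient.

### 1.2 Related Work

The closest work is Salgia and Zhao (2022), whose bit-level guarantees are the best we know for this model. We retain their plan of estimating the norm of the reward vector and then refining its direction. For one agent, Zhang, Hadiji and Combes (2025) combine norm estimation with explore-then-commit to remove all logarithmic factors from the regret. Both papers exploit the curvature of the action set, as did Rusmevichientong and Tsitsiklis (2010).

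One group of papers counts transmitted real numbers. Wang et al. (2019) obtain a horizon-independent count for finitely many arms and a count logarithmic in $T$ for linear bandits. Amani et al. (2023) treat stochastic contexts. They also prove an $\Omega(dM)$ lower bound on the total number of bits by examining what a single agent receives. Our converse uses the same viewpoint, with a new estimate that yields the exact exponent. Shufaro et al. (2024) give Bayesian regret bounds in terms of accumulated information.

A second group limits the size of each message. Mitra, Hassani and Pappas (2022) use $O(d)$ bits per step. Lau et al. (2026) use one bit per batch, with near-optimal regret for batches of length up to about $\sqrt T$. Both have an unconstrained downlink, and their total bit counts grow with $T$.

Our code builds on ideas from distributed compression. Decoding with side information goes back to Wyner and Ziv (1976); see Mayekar, Suresh and Tyagi (2021) for mean estimation. Our hash is a scale-invariant variant of the periodic quantizer of Boufounos (2012). Assembling a Gray codeword from different machines is due to Cai and Wei (2020). Coarse localization followed by periodic messages appears in Braverman et al. (2016) and Miao (2026), and our team probe is a device of this kind.

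## 2 Problem Formulation

Let $d\ge2$. At each time $t\le T$, agent $j\le M$ plays $a_t^j\in\mathbb R^d$ with $\|a_t^j\|\le1$ and observes $\langle\theta^*,a_t^j\rangle+\eta_t^j$. Here $\|\cdot\|$ is the Euclidean norm and $\|\theta^*\|\le1$. The noise variables are i.i.d., centered and sub-Gaussian, with an unknown law whose variance proxy we normalize to $1$.

Write $\rho=\|\theta^*\|$ and $\theta^*=\rho u$, with $u$ on the unit sphere $\mathbb S$. The regret is
$$
R(T)=\sum_{j=1}^M R_j,\qquad R_j=\sum_{t=1}^T\big(\rho-\langle\theta^*,a_t^j\rangle\big).
$$
For $\|a\|\le1$,
$$
\tfrac{\rho}{2}\|a-u\|^2\le\rho-\langle\theta^*,a\rangle\le2\rho,\tag{1}
$$
with equality on the left when $\|a\|=1$.

Each agent has a two-way link to a server, which may be used several times between actions. All parties share a random seed. Whether a bit is due on a link, and in which direction, must be determined by the time, the seed and the earlier bits on that link. Thus silence and timing carry no uncounted information.

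We denote by $C_{\rm u}$ and $C_{\rm d}$ the largest numbers of bits that any agent sends and receives on any run. A policy has *budget* $(b,B)$ if $C_{\rm u}\le b$ and $C_{\rm d}\le B$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## 3 Local Learning and Hashing

Section 3.1 explains the design of LLH, and Section 3.2 specifies it.

### 3.1 The Basic Structure of LLH

Suppose each agent may incur regret $r$. It can then explore for about $r/\rho$ steps, which locates $u$ with squared error about $d^2/(r\rho)$. Exploiting for $T$ steps requires squared error about $r/(\rho T)$. The ratio of these errors is $d^2T/r^2$, which equals $M$ at the centralized rate. An agent's own data therefore leave only about $M^{(d-1)/2}$ candidate directions, and a hash of about $\frac{d-1}{2}\log_2M$ bits can single one out.

No party knows $u$ accurately enough to compute such a hash. We therefore use a hash in which each bit depends on only two linear measurements of $\theta^*$, so that different agents can measure different bits. Some of the bits will be wrong. By letting the periods of the hash functions grow geometrically, we keep the redundancy needed to correct them at $O(d)$ bits.

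### 3.2 Detailed Description of LLH

#### 3.2.1 Policy Parameters

The inputs are $\delta\in(0,1)$ and a target $r$. Define
$$
D=d+\ln\frac1\delta,\quad \bar D=d+\ln\frac M\delta,\quad G=\frac{dT}{r^2},\quad \Gamma=\min\Big\{\bar DG,\frac Tr\Big\}.
$$
We require
$$
r\ge\max\{1,\sqrt{dDT/M}\},\qquad\text{so that }DG\le M.\tag{2}
$$
If $r\ge T$, the agents play arbitrary actions and do not communicate. Assume from now on that $r<T$.

*Scale* $k$ has nominal norm $\rho_k=4^kr/T$ and duration $n_k=4^{-k}T$. Let $\bar k\ge1$ be the least integer with $\rho_{\bar k}\ge1$. For $k\le\bar k$ we have $\rho_k<4$, and hence
$$
\rho_kn_k=r,\qquad n_k\ge\tfrac14,\qquad d/\rho_k^2=4^{-k}Gn_k\ge\tfrac18.\tag{3}
$$
Call $k$ *matched* if $\rho_k/4\le\rho<3\rho_k$. At most two scales are matched.

The policy uses two large universal constants, $C_0$ and $C_1$, chosen in that order. Let $k_0$ be the least positive integer with $4^{k_0}\ge C_0\bar DG$, and put $K=\min\{k_0,\bar k\}$. Each agent keeps an estimate $\hat u_j\in\mathbb S$, initially arbitrary.

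#### 3.2.2 Information Sharing

**Readings.** Fix a scale $k$ and a shared vector $v\sim N(0,I_d)$, and let $X=\langle v,\theta^*\rangle/\rho_k$. In a *reading* of length $n$, an agent draws a uniform sign $\tau$ and plays $\tau v/\|v\|$ for $n$ steps. It multiplies the average reward by $\tau\|v\|/\rho_k$ to obtain $Y=X+\xi$. Given $v$, the error $\xi$ is symmetric, with variance at most $\|v\|^2/(n\rho_k^2)$.

**Probes.** A *probe* with parameters $\Delta,q\in(0,1)$ produces an estimate $\hat X$ in one of two ways.

* A *solo probe* is one reading of length $\lceil d/(q\Delta^2\rho_k^2)\rceil$.
* A *team probe of size $g$* uses $4g$ readings of length $\lceil n_k\rceil$. Put
$$
s^2=\max\{\Delta,4^{-k}G\},\qquad \omega_1=\frac{\sqrt q}{6\max\{1,s\}},\qquad \omega_2=\frac{\sqrt q}{6s}.
$$
Each of the four functions $\cos(\omega_m\cdot)$, $\sin(\omega_m\cdot)$, $m=1,2$, is assigned $g$ readings. A reading $Y$ is reported as a random sign whose mean is the assigned function of $Y$. The server forms $z_m\in\mathbb C$, with real and imaginary parts equal to the averages of the cosine and sine reports. It outputs the point of $(\arg z_2+2\pi\mathbb Z)/\omega_2$ closest to $(\arg z_1)/\omega_1$, where $\arg\in(-\pi,\pi]$.

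**Queries and tasks.** A *query* is a binary function of one or two probes, and each query uses fresh randomness. In a solo query, one agent performs the probes and sends the answer; this is one *task*. In a team query, each reading is a task and the server computes the answer. Every task produces exactly one uplink bit. Its length is the number of actions it uses.

**Slots.** Tasks are performed in time slots. The tasks of a slot are listed by nonincreasing length and dealt to the agents cyclically, continuing from where the previous slot ended. Agent $j$ performs its tasks, plays $\hat u_j$ for the rest of the slot, and then sends its bits.

#### 3.2.3 Collaborative Learning

**Local stage.** This stage uses no communication. It has epochs $k=\bar k,\bar k-1,\dots,K+1$, and is empty if $K=\bar k$. In epoch $k$, each agent that has not stopped plays every standard basis vector $\lceil n_k/d\rceil$ times and forms the vector $\hat\theta$ of sample means.

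If $\|\hat\theta\|\ge\rho_k/2$, the agent stops and sets $k_j=k$ and $\hat u_j=\hat\theta/\|\hat\theta\|$. It plays $\hat u_j$ for the rest of the stage. An agent that never stops sets $k_j=K$.

**Norm estimation stage.** The agents first reconcile their indices. Let $K'=\max\{K+1,\lceil\log_2G\rceil\}$. The *word* of an integer $n\ge K$ has two parts:

* the bits $\mathbf 1\{n\ge i\}$ for $K<i\le K'$;
* the cyclic Gray code $(00,01,11,10)$ of $\max\{n,K'\}\bmod4$.

Words of consecutive integers differ in exactly one position. Each position is a task of length zero, which agent $j$ answers from the word of $k_j$.

The server reads the assembled bits as the word of an integer $k$, taking $k=K$ if they form no word. This reveals $\min\{k,K'\}$ and $k\bmod4$. The server broadcasts four bits, giving $k\bmod4$, $\mathbf 1\{k=K\}$ and $\mathbf 1\{2^k<G\}$.

If $k>K$, agent $j$ adopts the integer in $\{k_j-1,k_j,k_j+1\}$ with the broadcast residue, and the stage ends. The server knows this integer exactly whenever $2^k<G$.

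If $k=K$, the agents run tests at scales $k=K,K-1,\dots,1$. Test $k$ occupies a slot of length $\lceil C_1n_k\rceil$ and makes
$$
J_k=\lceil32(k+\ln(4/\delta))\rceil
$$
queries $\mathbf 1\{|\hat X|>1/2\}$, with $\Delta=q=1/20$. The queries are solo if $4^k\ge G$, and otherwise use teams of size $\lceil C_04^{-k}G\rceil$. The server broadcasts one bit saying whether at least a quarter of the answers are $1$. If so, the tests end and scale $k$ is adopted. If this never happens, no scale is adopted.

**Refinement stage.** Let $k$ be the adopted scale. A *round* $(h^+,h^-)$ occupies a slot of length $\lceil C_1n_{h^+}\rceil$, and is skipped if $h^+=h^-$. Put $h=h^+-h^-$ and $\varepsilon=2^{h^--k+2}$.

The queries of a round form groups $i=0,\dots,h$. Group $0$ has $J=\lceil C_0D\rceil$ queries, and every other group has $d-1$. Group $i$ uses
$$
p_i=\frac{2^{i/2}\varepsilon}{10},\qquad q_i=10^{-4}\,2^{-i/20},\qquad \Delta_i=\frac{q_i^4p_i}{4},
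$$
and teams, if used, have size $\lceil C_02^{-i/5}G\rceil$.

A query in group $i$ draws independent shared $v,w\sim N(0,I_d)$ and $\phi$ uniform on $[0,2]$. These define the hash function
$$
f(x)=\Big\lfloor\frac{\langle v,x\rangle}{p_i|\langle w,x\rangle|}+\phi\Big\rfloor\bmod2 .
$$
The query probes $v$ and $w$ with parameters $(\Delta_i,q_i)$, obtaining $\hat X$ and $\hat W$. Its answer is $\chi=\lfloor\hat X/(p_i|\hat W|)+\phi\rfloor\bmod2$, with $\chi=0$ if $\hat W=0$. The server broadcasts all the answers.

The *score* $S(x)$ is the product of $\sqrt{q_i}$ over the queries with $\chi\ne f(x)$, where $i$ is the group of the query. Let $\mathcal N$ be a fixed maximal $\nu$-separated subset of $\mathbb S$, where $\nu=q_0^5p_0$. Agent $j$ replaces $\hat u_j$ by a point of highest score among the points of $\mathcal N$ within distance $2^{h+1}\varepsilon$ of $\hat u_j$.

> **Algorithm 1: LLH**
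> 1. Run the local stage. If $\Gamma\le1$, go to step 5.
> 2. Run norm estimation. If no scale is adopted, go to step 5.
> 3. Set $H=\min\{k,K\}$ and $H'=\min\{H,\lceil\log_4\max\{G,1\}\rceil\}$.
> 4. If $2^k<G$, run round $(H,0)$ with team queries. Otherwise run rounds $(H,H')$ and $(H',0)$ with solo queries.
> 5. Agent $j$ plays $\hat u_j$ until time $T$.

The slots and the assignment of tasks depend only on broadcast bits, so the schedule satisfies the rule of Section 2. If an estimation failure leaves an agent's instructions undefined or infeasible, it plays $\hat u_j$ and sends zeros. The policy is cut off at time $T$.

## 4 Performance Analysis

### 4.1 Regret Analysis

**Theorem 4.1.** *For every $\delta\in(0,1)$ and every $r$ satisfying (2), LLH has $R(T)\le CMr$ with probability at least $1-\delta$. In particular, $r=1+\sqrt{dDT/M}$ gives*
$$
R(T)\le C\Big(\sqrt{d\,(d+\ln(1/\delta))\,MT}+M\Big).
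$$

The additive term $M$ is unavoidable, by Theorem 6.1. The proof rests on three lemmas. The first shows that the slots are long enough.

**Lemma 4.2.** *If the agents use a common scale $k\in\{1,\dots,\bar k\}$ in a slot, every agent finishes its tasks within that slot.*

The second covers the first two stages.

**Lemma 4.3.** *With probability at least $1-\delta/2$, the following hold.*

1. *After the local stage, $\rho<3\rho_{k_j}$ and $\|\hat u_j-u\|\le2^{K-k_j+1}$ for all $j$.*
2. *If norm estimation is run, then either no scale is adopted and $\rho<3r/T$, or all agents adopt the same matched $k\in\{1,\dots,\bar k\}$ and have $\|\hat u_j-u\|\le2^{H-k+2}$.*
3. *Each agent incurs regret at most $Cr$ in these two stages.*

The third is the coding result. It says that each group of $d-1$ bits halves the error.

**Lemma 4.4.** *Suppose all agents enter round $(h^+,h^-)$ with the same matched scale $k\in\{1,\dots,\bar k\}$ and with $\|\hat u_j-u\|\le2^{h^+-k+2}$. Conditionally on the past, with probability at least $1-\delta/4$, they all leave it with $\|\hat u_j-u\|\le2^{h^--k+2}$.*

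An error of $2^{h-k+2}$ costs $O(r/n_h)$ per step, so an agent can afford it for $O(n_h)$ steps. This determines the slot lengths. There are at most two rounds, and the other exploration costs form geometric series, so no logarithmic factor arises. Appendix A contains the proofs.

### 4.2 Communication Cost

**Theorem 4.5.** *If $\Gamma\le1$, LLH does not communicate. Otherwise*
$$
C_{\rm d}\le\frac{d-1}{2}\log_2\Gamma+CD,\qquad C_{\rm u}\le\lceil U/M\rceil,
$$
*where*
$$
U=\max\Big\{\frac{d-1}{2}\log_2\Gamma,\ CDG\Big\}+C\Big(d+\ln(2M)\ln\frac{2M}{\delta}\Big).
$$

Condition (2) implies $\Gamma\le\kappa M$. For every admissible $r$, therefore,
$$
C_{\rm d}\le\frac{d-1}{2}\log_2(\kappa M)+CD,\qquad C_{\rm u}\le C\Big(1+\frac{D\ln(2M)}{M}\Big).
$$

**Remark 4.6.** Suppose a link can carry only $d$ bits per time step, and fix $\delta$. LLH has $O(\ln 2M)$ exchanges, which carry $O(d\ln2M)$ bits per link in total. Pausing during transmissions thus takes $O(\ln2M)$ steps and adds $O(M\ln2M)$ to the regret.

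## 5 Lower Bound on Communication Cost

The next theorem shows that, below the threshold, each missing bit halves the bound on the success probability.

**Theorem 5.1.** *Let the noise be standard Gaussian. For every policy with budget $(b,B)$ and every $r>0$,*
$$
\inf_{\|\theta^*\|\le1}\Pr\big(R(T)\le Mr\big)\le C^d\,2^{\min\{B,Mb\}}\min\Big\{\frac{d^2T}{r^2},\frac Tr\Big\}^{-(d-1)/2}.
$$

Communication lets an agent choose among at most $2^{\min\{B,Mb\}}$ policies that do not communicate. It remains to bound the chance that any one of them has low regret.

**Lemma 5.2.** *Let $\rho$ be uniform on $[1/2,1]$, and let $u$ be independent and uniform on $\mathbb S$. With standard Gaussian noise, the regret of any deterministic single-agent policy over $n$ steps is at most $x>0$ with probability at most*
$$
C^d\max\Big\{\frac{x^2}{d^2n},\frac xn\Big\}^{(d-1)/2}.
$$

Low regret forces the actions to be nearly parallel to $u$. Such actions reveal little about perturbations orthogonal to $u$, yet they must locate $u$ accurately. Appendix B turns this conflict into a comparison of volumes.

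**Remark 5.3.** Theorem 5.1 of Salgia and Zhao (2022) asserts that sublinear regret requires $\Omega(d\log T)$ bits in each direction. Theorems 4.1 and 4.5 show that this does not hold as stated. Their downlink argument treats the parameter, the broadcasts and the actions as a Markov chain, although the actions also depend on the agents' own rewards. Their uplink argument requires the server to estimate $\theta^*$, which low regret does not require.

## 6 The Regret–Communication Trade-off

Let $R^*(b,B)$ be the infimum of all $x$ for which some policy with budget $(b,B)$ has $\Pr(R(T)\le x)\ge2/3$ on every instance. With $\ell=\min\{B,Mb\}/(d-1)$, define
$$
\Phi(\lambda)=\min\Big\{T,\ 1+d\sqrt{T/M}+\min\big(d\sqrt{\lambda T}\,2^{-\ell},\ T4^{-\ell}\big)\Big\}.
$$

**Theorem 6.1.** *For all integers $d\ge2$, $M,T\ge1$ and $b,B\ge0$,*
$$
cM\,\Phi(1)\le R^*(b,B)\le CM\,\Phi(\kappa),\qquad \kappa=1+\frac{\ln M}{d}.
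$$

The proof is in Appendix C. The following corollary is obtained by comparing the last term in $\Phi$ with $d\sqrt{T/M}$.

**Corollary 6.2.** *If $\min\{B,Mb\}\ge\frac{d-1}{2}\log_2(\kappa M)$, then $R^*(b,B)\le C(d\sqrt{MT}+M)$. Conversely, if $T\ge d^2M$ and $R^*(b,B)\le A\,d\sqrt{MT}$ for some $A\ge1$, then*
$$
\min\{B,Mb\}\ge\frac{d-1}{2}\log_2M-Cd\ln(2A).
$$

## 7 Conclusion

On the unit ball, the value of communication is governed by the single quantity $\min\{B,Mb\}$. Each agent must receive the entire hash, but the work of producing it can be divided among all the agents. The resulting characterization is tight up to constants unless the number of agents is superexponential in the dimension. It remains open whether the factor $\sqrt\kappa$ is needed in that regime, and whether a polynomial-time decoder attains the same trade-off.

## Appendix A: Analysis of LLH

We let every stage finish and let step 5 last for $T$ further steps. This can only increase regret and communication. By (3), rounding up the length of a reading or slot changes it by at most a constant factor. We begin with three auxiliary lemmas.

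**Lemma A.1.** *Let $\mu$ be the uniform probability measure on $\mathbb S$. The cap $\{x\in\mathbb S:\|x-u\|\le t\}$ has measure at most $(Ct)^{d-1}$, and at least $(ct)^{d-1}$ if $t\le2$. If $\nu\le\min\{1,t\}$, it contains at most $(Ct/\nu)^{d-1}$ points of any $\nu$-separated set.*

*Proof.* For $t\le2$, the cap has angular radius $\alpha\in[t,\pi t/2]$ and measure $\int_0^\alpha\sin^{d-2}\big/\int_0^\pi\sin^{d-2}$. Both bounds follow from $\sin x\le x$ and from $\sin x\ge2x/\pi$ on $[0,\pi/2]$. The upper bound is trivial for $t>2$. For the last claim, place disjoint caps of radius $\nu/3$ around the points; they lie in a cap of radius $2t$. ∎

**Lemma A.2.** *Suppose $\rho<3\rho_k$. A solo probe satisfies $\Pr(|\hat X-X|>\Delta)\le q$. So does a team probe of size*
$$
g\ge\frac{3200s^2}{q^2\Delta^2}=\frac{3200}{q^2}\max\Big\{\frac1\Delta,\frac{4^{-k}G}{\Delta^2}\Big\}.
$$
*For $C_0$ large, all team probes of LLH meet this condition.*

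*Proof.* The solo case is Chebyshev's inequality, since $\mathbb E\|v\|^2=d$.

For a team, $\mathbb EX^2\le9$. By Markov's inequality, with probability at least $1-q/2$ we have $\|v\|^2\le4d/q$ and $|X|\le6/\sqrt q$. Fix such a $v$. Then $\mathbb E\xi^2\le4s^2/q$ and $|\omega_1X|\le1$. By symmetry of $\xi$,
$$
\mathbb Ez_m=\lambda_me^{\mathrm i\omega_mX},\qquad \lambda_m=\mathbb E\cos(\omega_m\xi)\ge1-\tfrac12\omega_m^2\mathbb E\xi^2\ge\tfrac12 .
$$

Put $t=\sqrt q\,\Delta/(20s)$. Since $\Delta\le\min\{1,s^2\}$, we have $t\le\min\{1,s\}/20$. Also $\mathbb E|z_m-\mathbb Ez_m|^2\le2/g\le qt^2/4$. Hence, with probability at least $1-q/2$, both $z_m$ lie within $t$ of their means. In that case $\arg z_m$ is within $\arcsin(2t)\le\pi t$ of $\omega_mX$ modulo $2\pi$.

Because $|\omega_1X|+\pi t<\pi$, the point $X_1=(\arg z_1)/\omega_1$ is within $\pi t/\omega_1$ of $X$. Some $X_2\in(\arg z_2+2\pi\mathbb Z)/\omega_2$ is within $\pi t/\omega_2<\Delta$ of $X$. Moreover,
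$$
\omega_2|X_1-X_2|\le\pi t\big(1+\max\{1,1/s\}\big)\le\pi/10,
$$
so $\hat X=X_2$.

In a team test, $\Delta$ and $q$ are constants and $4^{-k}G>1$, so the prescribed size suffices. In a team round, $\Delta_i$ is a constant multiple of $2^{3i/10-k}$ and $2^k<G$. The required size is then at most $C2^{-i/5}G$. ∎

**Lemma A.3.** *Consider a round at a matched scale, and let $u^\circ\in\mathcal N$ be within $\nu$ of $u$. A query in group $i$ satisfies*
$$
\Pr(\chi\ne f(u^\circ))\le16q_i,\qquad \Pr(\chi=f(x))\le\frac12+\frac{p_i^2}{2\|x-u\|^2}+8q_i\quad(x\in\mathbb S\setminus\{u\}).
$$

*Proof.* Write $p=p_i$ and $q=q_i$. Since $2^h\varepsilon\le4$, we have $p<1$. Let $V=\langle v,u\rangle$ and $W=\langle w,u\rangle$, which are standard normal.

*Stability.* Let $V',W'$ be such that $(V,W,V',W')$ is independent of $\phi$. Suppose each of $|V'-V|$ and $|W'-W|$ exceeds $q^4p$ with probability at most $q$. Outside an event of probability $4q$, both errors are at most $q^4p$, and also $|W|\ge q$ and $|V|\le1/q$. Then $|W'|\ge q/2$ and
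$$
\Big|\frac{V'}{|W'|}-\frac V{|W|}\Big|\le q^4p\Big(\frac2q+\frac2{q^3}\Big)\le4qp .
$$
Given this, the two floors differ with probability at most $4q$ over $\phi$. So the bit computed from $(V',W')$ differs from $f(u)$ with probability at most $8q$.

This applies to $(V',W')=(\rho_k/\rho)(\hat X,\hat W)$, by Lemma A.2 and $\rho_k/\rho\le4$. It also applies to $(\langle v,u^\circ\rangle,\langle w,u^\circ\rangle)$, by Chebyshev's inequality and $\nu\le q^5p$. Thus each of $\chi$ and $f(u^\circ)$ differs from $f(u)$ with probability at most $8q$. This proves the first claim.

*Separation.* Let $Z$ be the difference between the arguments of the floors in $f(x)$ and $f(u)$. Averaging over $\phi$ gives the triangular wave of period $2$:
$$
\mathbb E_\phi(-1)^{f(x)+f(u)}=\sum_{m\ge1,\ m\text{ odd}}\frac{8}{\pi^2m^2}\cos(\pi mZ).
$$
The coefficients sum to one. For $a\ge0$, we have $\|x-u\|\le|1-a|+\|ax-u\|\le2\|ax-u\|$. Given $w$, the variable $Z$ is therefore centered Gaussian with standard deviation
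$$
\varsigma=\frac1p\Big\|\frac{x}{|\langle w,x\rangle|}-\frac u{|W|}\Big\|\ge\frac{\|x-u\|}{2p|W|}.
$$
It follows that
$$
\mathbb E(-1)^{f(x)+f(u)}\le\mathbb Ee^{-\pi^2\varsigma^2/2}\le\mathbb E\frac{2}{\pi^2\varsigma^2}\le\frac{p^2}{\|x-u\|^2}.
$$
So $\Pr(f(x)=f(u))\le\frac12+p^2/(2\|x-u\|^2)$. Adding $\Pr(\chi\ne f(u))\le8q$ proves the second claim. ∎

### A.1 Proof of Lemma 4.2

After an agent's first task, each of its tasks is no longer than the average of the $M$ tasks preceding it in the list. Its load is therefore at most the longest task plus $1/M$ times the total length of all tasks. We bound both quantities.

*Tests.* A solo task has length at most $C4^{-k}Gn_k\le Cn_k$, and a team task has length at most $Cn_k$. In both cases the total is at most $CJ_k4^{-k}Gn_k\le CDGn_k$.

*Team rounds.* Here $H\le k<\log_2G$. The number of tasks is
$$
8J\lceil C_0G\rceil+8(d-1)\sum_{i=1}^H\lceil C_02^{-i/5}G\rceil\le CDG+8dH\le CDG,\tag{4}
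$$
and each has length at most $Cn_k$.

*Solo rounds.* We have $q_i\Delta_i^2\ge c2^{i/2}\varepsilon^2$. By (3), a task in group $i$ has length at most $C2^{-i/2}4^{-h^-}Gn_k$. The total is at most $CDGn_k$. For the longest task there are two cases.

* If round $(H,H')$ is run, then $H'<H$, so $4^{H'}\ge G$. The longest task is at most $Cn_k$.
* If round $(H',0)$ is run, then $G>1$ and $4^{H'}\le4G$. Since $4^k\ge G^2$, the longest task is at most $CGn_k\le CT/G\le Cn_{H'}$.

Finally, $DG\le M$, and $n_k\le n_{h^+}$ in every round. The load is thus at most $Cn_k$ in a test and $Cn_{h^+}$ in a round. The constant does not depend on $C_1$, so a large $C_1$ suffices. ∎

### A.2 Proof of Lemma 4.3

*Local stage.* If this stage is nonempty, then $K=k_0$. For $K<k\le\bar k$, we have $n_k=d4^k/(G\rho_k^2)\ge d$, so epoch $k$ lasts at most $2n_k$ steps. The error $\zeta=\hat\theta-\theta^*$ has independent coordinates with variance proxy at most
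$$
\varsigma^2=\frac d{n_k}\le\frac{4^{K-k}\rho_k^2}{C_0\bar D}.
$$
For a standard normal $Z$, we have $e^{x^2/4}=\mathbb Ee^{Zx/\sqrt2}$. Applying this to each coordinate gives $\mathbb Ee^{\|\zeta\|^2/(4\varsigma^2)}\le2^{d/2}$. Hence
$$
\Pr(\|\zeta\|>t\rho_k)\le2^{d/2}\exp\big(-t^24^{k-K}C_0\bar D/4\big).
$$
Use this for every agent, with $t=1/4$ in every epoch and with $t=2^{K-k}/4$ in the at most two matched epochs. Since $e^{-\bar D}=e^{-d}\delta/M$, the failure probabilities sum to at most $\delta/4$ for large $C_0$. Assume that none of these failures occurs.

Stopping in epoch $k$ implies $\rho\ge\rho_k/4$. Not stopping implies $\rho<3\rho_k/4=3\rho_{k-1}$. Initially $\rho\le\rho_{\bar k}$. So $\rho<3\rho_{k_j}$ for all $j$, and $k_j$ is matched whenever $k_j>K$. In that case,
$$
\|\hat u_j-u\|\le2\|\zeta\|/\rho\le2^{K-k_j+1}.
$$
The same bound is trivial for $k_j=K$. This proves part 1.

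An agent's exploration costs at most $2\rho\sum_{k\ge k_j}2n_k\le16r$. By (1), playing $\hat u_j$ costs at most
$$
6\cdot4^Kr/T=6r/n_K\tag{5}
$$
per step. The stage lasts at most $\sum_{k>K}2n_k\le n_K$ steps, so its regret is at most $Cr$ per agent.

*Agreement.* If $k_{j'}\ge k_j+2$, then $\rho\ge\rho_{k_{j'}}/4\ge4\rho_{k_j}$, which contradicts part 1. The indices therefore take at most two values, and these are consecutive. Their words differ in one position, so the assembled word is the word of some $k\in\{k_1,\dots,k_M\}$. Every agent recovers this $k$ from its residue.

If $k>K$, then $k$ is matched. Part 2 follows from part 1 and $k_j\ge k-1$. If $k=K$, the tests begin with $\rho<3\rho_K$.

*Tests.* Suppose test $k$ begins with $\rho<3\rho_k$. Apply Lemma A.2, with $Z$ standard normal.

* If $\rho<\rho_k/4$, an answer is $1$ with probability at most $\Pr(|Z|>1.8)+1/20<1/8$.
* If $\rho\ge3\rho_k/4$, it is $1$ with probability at least $\Pr(|Z|>11/15)-1/20>3/8$.

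Say that the test *errs* if it adopts $k$ in the first case or fails to do so in the second. By Hoeffding's inequality, this has probability at most $e^{-J_k/32}\le e^{-k}\delta/4$. Until an error occurs, each subsequent test also begins with $\rho<3\rho_k$. Hence, with probability at least $1-\delta/4$, no test errs.

On this event an adopted scale is matched. The error bound in part 2 is then trivial, because $H=k$. If no scale is adopted, then $\rho<3\rho_1/4=3r/T$. If $k$ is the last scale tested, each agent's regret in the tests is at most $C\rho\sum_{k'\ge k}n_{k'}\le Cr$. ∎

### A.3 Proof of Lemma 4.4

Condition on the past. The queries are independent, since they use fresh randomness and disjoint noise variables. Let
$$
\mathcal F=\{x\in\mathcal N:\varepsilon<\|x-u\|\le2^{h+2}\varepsilon\}.
$$
Every agent's candidate set contains $u^\circ$ and lies within $2^{h+2}\varepsilon$ of $u$. So all agents succeed if $S(x)<S(u^\circ)$ for every $x\in\mathcal F$.

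Since $\sqrt{q_0}=0.01$ and $\sum_i\sqrt{q_i}\le C$, Lemma A.3 gives
$$
\mathbb E\frac1{S(u^\circ)}\le1.16^J\prod_{i=1}^h(1+16\sqrt{q_i})^{d-1}\le1.16^JC^d.\tag{6}
$$

Next let $2^m\varepsilon<\|x-u\|\le2^{m+1}\varepsilon$, where $0\le m\le h+1$. The expected factor that a query in group $i$ contributes to $S(x)$ is at most $1$. It is also at most
$$
\Pr(\chi=f(x))+\sqrt{q_i}\le\frac12\Big(1+\frac{2^{i-2m}}{100}+18\sqrt{q_i}\Big).
$$
For $i=0$ this is below $0.6$. Use the second bound for $i\le\min\{2m,h\}$ and the first bound otherwise. As $\sum_{i\le2m}2^{i-2m}\le2$, we get
$$
\mathbb ES(x)\le0.6^JC^d\,2^{-(d-1)\min\{2m,h\}}.
$$
By Lemma A.1, there are at most $(C2^m)^{d-1}$ such points in $\mathcal N$. Therefore
$$
\mathbb E\sum_{x\in\mathcal F}S(x)\le0.6^JC^d\sum_{m=0}^{h+1}\big(2^{-(d-1)m}+2^{(d-1)(m-h)}\big)\le0.6^JC^d.\tag{7}
$$

Markov's inequality and Cauchy–Schwarz, with (6) and (7), now bound the failure probability by
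$$
\mathbb E\Big[\Big(\sum_{x\in\mathcal F}\frac{S(x)}{S(u^\circ)}\Big)^{1/2}\Big]\le\big(0.7^JC^d\big)^{1/2}.
$$
This $C$ does not depend on $C_0$. Since $J\ge C_0D$, the bound is at most $\delta/4$ for large $C_0$. ∎

### A.4 Proof of Theorem 4.1

If $r\ge T$, then $R(T)\le2MT\le2Mr$. Otherwise, with probability at least $1-\delta$, the conclusions of Lemma 4.3 hold, and so does the conclusion of Lemma 4.4 for each of the at most two rounds. We work on this event. The first two stages cost at most $Cr$ per agent.

If $\Gamma\le1$, then $\bar DG\le1$, so $4^K\le4C_0$. By (5), step 5 costs at most $Cr$ per agent. If norm estimation adopts no scale, step 5 costs at most $2\rho T\le6r$ per agent.

Suppose finally that a matched scale $k$ is adopted. By Section A.1, the tasks of a round have total length at most $CDGn_k\le CMn_k$. Their regret is at most $C\rho_kMn_k=CMr$. By (1), an estimate with error at most $2^{m-k+2}$ costs at most
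$$
\tfrac32\rho_k4^{m-k+2}=24r/n_m
$$
per step. Taking $m=h^+$ bounds the regret of the remaining steps of the slot by $Cr$ per agent. Taking $m=0$ bounds that of step 5 by $24r$ per agent. Summing these contributions proves the theorem. ∎

### A.5 Proof of Theorem 4.5

Let $\Gamma>1$. Then $4^{\bar k}<4T/r$ and $4^{k_0}\le4C_0\bar DG$. Hence $4^K\le C\Gamma\le C\kappa M$, which gives
$$
(d-1)K\le\frac{d-1}{2}\log_2\Gamma+Cd,\qquad K\le C\ln(2M).\tag{8}
$$

*Downlink.* Agreement uses four bits, and refinement uses at most $(d-1)H+2J$ bits. If the tests adopt scale $k$, they use $K-k+1$ bits and $H=k$. Because $d\ge2$,
$$
K-k+(d-1)k\le(d-1)K.
$$
If no tests are run, then $H=K$. If the tests adopt no scale, they use $K$ bits and there is no refinement. In all cases $C_{\rm d}\le(d-1)K+2J+5$, and (8) gives the claim.

*Uplink.* Tasks are dealt cyclically over the whole run, so it suffices to show that there are at most $U$ of them. Since $G\le M$, agreement and the solo tests contribute at most
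$$
K'-K+2+\sum_{k=1}^KJ_k\le C\ln(2M)\ln(2M/\delta).
$$

If refinement uses solo queries, then $2^k\ge G$, so no team test has been run. The remaining tasks number at most $(d-1)K+2J$.

Otherwise, all remaining tasks belong to team tests or to a team round. Team tests contribute at most $C\sum_{k\ge1}J_k4^{-k}G\le CDG$ tasks. A team round contributes at most $CDG$ tasks, by (4).

These counts hold on every run. Together with (8), they prove the theorem. ∎

## Appendix B: Lower Bounds

### B.1 Proof of Lemma 5.2

The actions $a_t$ are functions of the reward sequence $y\in\mathbb R^n$. For any $\theta\in\mathbb R^d$, this sequence has density
$$
p_\theta(y)=\prod_{t=1}^n\varphi\big(y_t-\langle\theta,a_t\rangle\big),
$$
where $\varphi$ is the standard normal density. By (1) and $\rho\ge1/2$, regret at most $x$ implies
$$
y\in E_u:=\Big\{y:\sum_t\|a_t-u\|^2\le4x\Big\}.
$$

Put $\gamma=\min\{1,d/\sqrt x\}$, and let $\xi$ be uniform in the ball of radius $\gamma$ in $u^\perp$. Then $\mathbb E\xi=0$ and $\mathbb E\langle a,\xi\rangle^2\le\gamma^2\|a-u\|^2/(d+1)$. For every $y\in E_u$, Jensen's inequality gives
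$$
\frac{\mathbb E_\xi\,p_{\rho u+\xi}(y)}{p_{\rho u}(y)}\ge\exp\Big(-\frac12\sum_t\mathbb E_\xi\langle a_t,\xi\rangle^2\Big)\ge e^{-2d}.
$$

Let $V_m$ be the volume of the unit ball in $\mathbb R^m$. Given $u$, the vector $\rho u+\xi$ is uniform on a cylinder of volume $V_{d-1}\gamma^{d-1}/2$. This cylinder lies in the ball of radius $2$. By Tonelli's theorem,
$$
\Pr(y\in E_u)\le\frac{2e^{2d}}{V_{d-1}\gamma^{d-1}}\int_{\|\theta\|\le2}\int p_\theta(y)\,\mu\{u:y\in E_u\}\,dy\,d\theta .
$$

If $y\in E_u$, then $u$ is within $2\sqrt{x/n}$ of the average action. For fixed $y$, all such $u$ lie in a cap of radius $4\sqrt{x/n}$. Lemma A.1 and the inequality $V_d\le2V_{d-1}$ now yield
$$
\Pr(y\in E_u)\le C^d\Big(\frac{x}{n\gamma^2}\Big)^{(d-1)/2}.
$$
Substituting the value of $\gamma$ completes the proof. ∎

### B.2 Proof of Theorem 5.1

Draw $\theta^*$ from the prior of Lemma 5.2. Include all private randomness in the seed, and fix the seed and an agent $j$.

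For $\mathbf s\in\{0,1\}^B$, define a single-agent policy $\pi_{\mathbf s}$ as follows. It runs the program of agent $j$ and reads the next bit of $\mathbf s$ whenever a downlink bit is due. If the simulation becomes undefined, it plays $0$. Suppose $\mathbf s$ is the string actually received by agent $j$, padded with zeros. Then $\pi_{\mathbf s}$, driven by that agent's noise sequence, reproduces its actions.

The received string has at most $2^B$ possible values. It also has at most $2^{Mb}$ possible values, because the server can be simulated from the seed and the $M$ uplink strings, each padded to length $b$. It therefore belongs to a list of at most $2^{\min\{B,Mb\}}$ strings that depends on neither $\theta^*$ nor the noise.

A union bound over this list and Lemma 5.2 give
$$
\Pr(R_j\le2r)\le C^d\,2^{\min\{B,Mb\}}\min\{d^2T/r^2,\ T/r\}^{-(d-1)/2}.
$$
If $R(T)\le Mr$, at least half of the agents have $R_j\le2r$. Thus
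$$
\Pr(R(T)\le Mr)\le\frac2M\sum_j\Pr(R_j\le2r).
$$
Average over the seed, and bound the infimum over $\theta^*$ by the average under the prior. ∎

## Appendix C: Proof of Theorem 6.1

*Lower bound.* Suppose a policy with budget $(b,B)$ has $\Pr(R(T)\le Mr)\ge2/3$ on every instance. We derive three bounds on $r$.

First, Theorem 5.1 gives $\min\{d^2T/r^2,T/r\}\le C4^\ell$. Hence
$$
r\ge c\min\{d\sqrt T\,2^{-\ell},\ T4^{-\ell}\}.
$$

Second, for each fixed seed, a single agent can simulate the entire system in $MT$ steps. Lemma 5.2 with $n=MT$ and $x=Mr$ gives $\max\{Mr^2/(d^2T),r/T\}\ge c$. Hence
$$
r\ge c\min\{T,\ d\sqrt{T/M}\}.
$$

Third, the actions at time $1$ depend only on the seed. Fix $e\in\mathbb S$. If $r<1$, success under $\theta^*=e$ requires $\sum_j\langle e,a_1^j\rangle>0$, while success under $\theta^*=-e$ requires the opposite strict inequality. These events cannot both have probability at least $2/3$, so $r\ge1$.

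Together, the three bounds give $r\ge c\,\Phi(1)$.

*Upper bound.* If $\Phi(\kappa)=T$, the trivial bound $R(T)\le2MT$ suffices. Otherwise run LLH with $\delta=1/3$ and $r=A\Phi(\kappa)$, where $A\ge2$ is a large universal constant. Then $D\le2d$ and $\bar D\le2\kappa d$, so (2) holds. Theorem 4.1 gives the required regret.

It remains to check the budget. The choice of $r$ gives
$$
DG\le M/A,\qquad \Gamma\le\kappa M/A,\qquad \Gamma\le4^\ell/A .
$$
If $\Gamma\le1$, no bits are sent. Suppose $\Gamma>1$, and put $L=\min\{B,Mb\}$. Then
$$
0<\frac{d-1}{2}\log_2\Gamma\le L-\frac{d-1}{2}\log_2A.\tag{9}
$$
For large $A$, Theorem 4.5 and (9) give $C_{\rm d}\le L\le B$.

Inequality (9) also implies $b\ge1$ and $d\le4Mb/\log_2A$. In addition, $M(1+\ln M)\ge\kappa M>A$, so $M$ is large when $A$ is large. At $\delta=1/3$,
$$
U\le\max\Big\{\frac{d-1}{2}\log_2\Gamma,\ \frac{CM}{A}\Big\}+Cd+C\ln^2(2M).
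$$
For large $A$, there are three cases.

* If the maximum is $CM/A$, each of the three summands is at most $Mb/3$.
* If the maximum is the first entry and $\ln^2(2M)\le d$, then (9) gives $U\le L\le Mb$.
* If the maximum is the first entry and $d<\ln^2(2M)$, then $\Gamma\le\kappa M$ gives $U\le C\ln^3(2M)\le M\le Mb$.

In every case $C_{\rm u}\le\lceil U/M\rceil\le b$, so the policy has budget $(b,B)$. ∎
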